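\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calX}{\mathcal X}
\newcommand{\calA}{\mathcal A}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calV}{\mathcal V}

\begin{document}
\title{A Square-Root Law for the Worst-Case Memory of Equilibria in Markov Decision Evolutionary Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Markov decision evolutionary games of Tembine, Le Boudec, El-Azouzi and Altman, players meet at random times, see only their own state, and have no clock. We ask how much private memory they need before a symmetric approximate equilibrium is guaranteed to exist in a large population. Let $\beta$ be the ratio of the discount rate to the meeting rate, and normalize payoffs to $[0,1]$. For every $\epsilon>0$ and all small $\beta$ we construct a game with pairwise meetings in which every common strategy with at most $c_\epsilon\beta^{-1/2}$ bits of memory earns at most $\epsilon$, while a pure memoryless deviation earns at least $1-\epsilon$. This game is very large. If the deviator may use memory, the bound holds up to logarithmic factors with $O_\epsilon(1/\beta)$ states and actions. Conversely, if groups have bounded size and the rules of a meeting do not depend on the population profile, then $O_\epsilon(\beta^{-1/2}\log^2(1/\beta))$ bits suffice for an $\epsilon$-equilibrium, whatever the numbers of states and actions. The exponent $1/2$ is therefore exact in this class. A war of attrition with two states shows that the existence of stationary equilibria, stated in the original paper, already fails in a very small game.
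\end{abstract}

\section{Introduction}

Consider a large population whose members are drawn into small groups at random times. The states and actions in a group decide what its members earn and which states they leave with. Tembine, Le Boudec, El-Azouzi and Altman \cite{TLEA} studied this model under \emph{stationary} strategies, which look only at the player's current state. They showed that the discounted payoffs converge to those of one player facing the solution of a differential equation. They also stated that a symmetric stationary equilibrium exists, both for finitely many players and in the limit.

This last statement is false, as the example of Section~\ref{sec:ex} shows. The population profile moves, and a player does not know how far it has moved. A natural repair is to give her some private memory, such as a counter of her meetings or a coin tossed at the start. The convergence theory of \cite{TLEA} still applies, because the memory can be treated as part of the state. How much memory restores existence, at least approximately?

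Let $T=1/\beta$ be the number of meetings that a player has within the discount horizon. Counting them takes about $\log T$ bits, and recording them takes order $T$ bits or more. We show that, for bounded groups and rules that do not depend on the population profile, the worst-case answer is $\sqrt T$ bits up to a factor $\log^2T$. Below $c\sqrt T$ bits the failure can be almost total: nearly every player gains nearly the whole range of payoffs by switching to a pure stationary strategy.

The square root comes from the random meeting times. After $n$ meetings a player knows the time only to within $\sqrt n$, whereas the population can keep time to within a constant. The difference is a secret with about $\sqrt n$ possible values, which the game can use as a key. In the other direction, we show that a player's uncertainty about her environment can always be described by about $\sqrt T\log T$ numbers.

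\subsection{Related Work}

The model of \cite{TLEA} builds on \cite{BL}. Later existence theorems for related models remove the uncertainty about time in one way or another. Doncel, Gast and Gaujal \cite{DGG} let strategies depend on time. Neumann \cite{Neu} takes the population profile to be stationary and part of the solution. Yongacoglu, Arslan and Y\"uksel \cite{YAY} obtain memoryless equilibria when the profile is observed, and point out that otherwise a player faces a partially observed control problem. Saldi, Ba\c sar and Raginsky \cite{SBR} treat partial observation with synchronous moves and unbounded memory.

It is known that imperfect recall can destroy equilibria of extensive games \cite{Wic}. Memory requirements have been studied for zero-sum stochastic games \cite{HIN}, and for a single partially informed controller, with upper bounds under filter stability \cite{KY} and information-theoretic lower bounds \cite{KES}. In our limit game the only hidden variable is elapsed time. We know of no earlier lower bound on the memory of equilibria in this setting, and of no upper bound that is sublinear in the horizon.

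The proofs borrow several tools. The backward trees come from kinetic theory \cite{Wild,GM}. Epidemics serve as clocks in population protocols \cite{AAE}. Our first lower bound uses the authentication codes of Wegman and Carter \cite{WC}, and the information inequality in the second is a version of Shamir's hide-and-seek argument \cite{Sha}. The upper bound uses the idea of Markov functions \cite{RP}, dynamic programming on beliefs \cite{SS}, and the usual error analysis for grids of beliefs \cite{PGT}.

\subsection{Structure}

Section~\ref{sec:model} defines the games and the strategies. Section~\ref{sec:main} states the bounds. Section~\ref{sec:ex} works out the war of attrition, and Section~\ref{sec:concl} lists what remains open. Complete proofs are in the Appendix.

\section{Model description}\label{sec:model}

\subsection{The Process With $N$ Players}

In this paper a \emph{game} is the following special case of the model of \cite{TLEA}.

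$\bullet$ The state set $\calX$ and the action set $\calA$ are finite. A player's type is part of her state.

$\bullet$ In each slot $t\in\{0,\frac1N,\frac2N,\dots\}$ a size $\kappa$ is drawn with probability $J_\kappa$, and an ordered group of $\kappa$ players is drawn uniformly. We assume that $J_\kappa=0$ for $\kappa>d+1$, where $d\ge1$. We normalize $\sum_\kappa\kappa J_\kappa=1$, so that a player has on average one meeting per unit of time. The game is \emph{pairwise} if $d=1$ and $J_0=J_2=\frac12$.

$\bullet$ The members of the group choose actions. Their states and actions determine their gains, which lie in $[0,1]$, and the law of their new states. Neither these rules nor $J$ depend on $N$ or on the population profile.

$\bullet$ The empirical law of the initial states converges to a given profile $m_0$.

\subsection{Strategies and Memory}

After $n$ meetings, a player's private history is the list $(x_0,a_1,x_1,\dots,a_n,x_n)$ of her own states and actions. A \emph{strategy} maps each private history to a law for the next action. The history does not contain the times of the meetings.

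An \emph{automaton of size $k$} is a strategy given by a memory set $\calZ$ with $k$ elements and three stochastic rules: an initial law $\iota(z|x)$, an action rule $u(a|x,z)$, and an update rule $\phi(z'|x,z,a,x')$ applied at each meeting. It uses $\log_2k$ bits. The stationary strategies of \cite{TLEA} are the automata of size one.

\subsection{Payoffs of a Single Player}

Let player 1 start in state $x$ and use a strategy $\tau$, while all others use an automaton $\sigma$. With $G_1(t)$ her gain in slot $t$, which is zero when she is not selected, put
\[
R^N(\tau,\sigma;x)=\beta\,\E\sum_te^{-\beta t}G_1(t).
\]

To describe the limit, let $\omega\in(\calX\times\calA)^d$ list the states and actions of $d$ potential partners. Draw a group size $\kappa$ with probability $\kappa J_\kappa$, and insert the player at a uniform position among the first $\kappa-1$ partners. This defines her transition law $P(x'|x,a,\omega)$ and her expected gain $g(x,a,\omega)$.

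For a law $m$ on $\calX\times\calZ$, let $Q_\sigma(m)$ be the law of a player's state and memory after one meeting, when she and her $d$ partners are drawn independently from $m$ and all use $\sigma$. The population follows
\begin{equation}\label{ode}
\dot m=Q_\sigma(m)-m,\qquad m(0)(x,z)=m_0(x)\iota(z|x).
\end{equation}
Player 1 has meetings at the times $T_1<T_2<\cdots$ of a Poisson process of rate one, with partners drawn independently from $m(T_n)$. Her payoff is
\[
R(\tau,\sigma;x)=\beta\,\E\sum_{n\ge1}e^{-\beta T_n}g(x_{n-1},a_n,\omega_n)\in[0,1].
\]

We call $\sigma$ an \emph{$\epsilon$-equilibrium} if $R(\tau,\sigma;x)\le R(\sigma,\sigma;x)+\epsilon$ for every strategy $\tau$ and every $x$ with $m_0(x)>0$. We call it a \emph{weak $\epsilon$-equilibrium} if this holds for every stationary $\tau$. As in \cite{TLEA}, equilibria are symmetric, although $\sigma$ may treat different types differently. The problems $(FIX_N)$ and $(FIX_\infty)$ of \cite{TLEA} ask for the weak inequality with $\epsilon=0$ and $k=1$, at a given initial state.

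\section{Main Results}\label{sec:main}

\subsection{Convergence}

The following routine extension of the convergence theorem of \cite{TLEA} lets us work in the limit.

\begin{prop}\label{prop:conv}
For each game, each $\beta>0$ and each $x$, we have $R^N(\tau,\sigma;x)\to R(\tau,\sigma;x)$ uniformly over all strategies $\tau$ and all automata $\sigma$.
\end{prop}

Theorems~\ref{thm:low}--\ref{thm:up} therefore also hold for $R^N$, with $2\epsilon$ in place of $\epsilon$ in the payoff inequalities, once $N$ exceeds a threshold that depends on the game, $\beta$ and $\epsilon$.

\subsection{Lower bounds}

\begin{thm}[Stationary deviations]\label{thm:low}
For every $\epsilon\in(0,\frac12)$ there are $c,\beta_0>0$ with the following property. For every $\beta\le\beta_0$ there is a pairwise game, with a state $x_*$ satisfying $m_0(x_*)\ge1-\epsilon$, in which every automaton $\sigma$ of size $k\le\exp(c\beta^{-1/2})$ admits a pure stationary strategy $v$ with
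\[
R(\sigma,\sigma;x_*)\le\epsilon,\qquad R(v,\sigma;x_*)\ge1-\epsilon .
\]
\end{thm}

In this game a player names a label that few others use, and must name it again after it has been erased from her state. The game checks her answer against a short tag, computed with a key hidden in the time. One deviator can always name the same rare label. A whole population has to choose its labels at random, and then cannot remember them.

The number of states in this construction is doubly exponential in $\beta^{-1/2}$. Much smaller games suffice when the deviator may use memory.

\begin{thm}[Small games]\label{thm:small}
For every $\epsilon\in(0,\frac12)$ there are $c,C,\beta_0>0$ with the following property. For every $\beta\le\beta_0$ there are a pairwise game with at most $C/\beta$ states and actions, a state $x_*$ with $m_0(x_*)\ge1-\epsilon$, and an automaton $\tau$ such that
\begin{itemize}
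\item[(a)] $R(\tau,\sigma;x_*)\ge1-\epsilon$ for every automaton $\sigma$;
\item[(b)] $R(\sigma,\sigma;x_*)\le\epsilon$ whenever $\sigma$ has size $k\le\exp\big(c\beta^{-1/2}/\ln^3(1/\beta)\big)$.
\end{itemize}
\end{thm}

Taking $\sigma=\tau$ in (a) shows that the same memory is needed in the team problem, where one maximizes $R(\sigma,\sigma;x_*)$.

\subsection{Existence of equilibria with finite memory}

\begin{thm}[Upper bound]\label{thm:up}
There is an absolute constant $C$ such that, for $\beta\in(0,1]$ and $\epsilon\in(0,\frac12]$, every game of Section~\ref{sec:model} has an $\epsilon$-equilibrium whose size $k$ satisfies
\[
\ln k\le C\,d\,\beta^{-1/2}\,\ln\frac1\epsilon\;\ln^2\frac d{\beta\epsilon}.
\]
\end{thm}

The bound does not involve $|\calX|$ or $|\calA|$. It needs no attractor for (\ref{ode}) and no mixing assumption. Together with Theorem~\ref{thm:low}, applied with an accuracy $\epsilon'$ such that $1-2\epsilon'>\epsilon$, it gives the following.

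\begin{cor}[Square-root law]
Let $k(\beta,\epsilon)$ be the least $k$ such that every pairwise game has an $\epsilon$-equilibrium of size at most $k$ at discount rate $\beta$. For each $\epsilon\in(0,1)$ there are $c,C>0$ such that, for all small $\beta$,
\[
c\,\beta^{-1/2}\le\log_2k(\beta,\epsilon)\le C\,\beta^{-1/2}\ln^2(1/\beta).
\]
The same bounds hold for weak $\epsilon$-equilibria.
\end{cor}

\section{Illustrating example}\label{sec:ex}

The case $k=1$ can be seen by hand. Animals meet in pairs, and $\beta=1$. An animal is either \emph{contesting} or \emph{withdrawn}, and all start contesting. A contesting animal gains $1$ against a withdrawn one and $0$ against a contesting one. A withdrawn animal always gains $\frac12$. At each meeting a contesting animal chooses whether to persist or to withdraw for good afterwards.

A stationary strategy is a probability of withdrawing. If the population uses $u$, the contesting fraction is $e^{-ut}$. An animal using $v$ earns
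\begin{align*}
R(v,u)&=\int_0^\infty e^{-t}\Big[\tfrac12(1-e^{-vt})+e^{-vt}(1-e^{-ut})\Big]dt\\
&=\frac12+\frac1{2(1+v)}-\frac1{1+u+v}.
\end{align*}
Hence
\begin{align*}
R(0,u)-R(u,u)&=\frac{u(2u-1)}{2(1+u)(1+2u)},\\
R(1,u)-R(u,u)&=\frac{(1-u)(2-u-2u^2)}{4(2+u)(1+u)(1+2u)}.
\end{align*}
The first expression increases on $[0.56,1]$ and the second decreases on $[0,0.56]$. Both exceed $0.0101$ at $u=0.56$. So there is no stationary weak $0.01$-equilibrium in the limit. By Proposition~\ref{prop:conv}, there is none for large $N$ either.

This contradicts the existence of equilibria asserted in the theorems ``Finite $N$'' and ``Infinite $N$'' of \cite{TLEA}. The argument given there treats the set of stationary best responses as convex. Here $\partial_vR$ has the sign of $\sqrt2(1+v)-(1+u+v)$, which increases with $v$, so only $0$ and $1$ can be best responses. Both are when $(1+u)(2+u)=4$. The statements of \cite{TLEA} about team optima and about limits of approximate equilibria are not affected.

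\section{Concluding remarks}\label{sec:concl}

Stationary strategies are enough to define the mean field limit, but not to guarantee an equilibrium in it. For the games of Section~\ref{sec:model}, the worst-case cost of having no clock is $\beta^{-1/2+o(1)}$ bits per player.

Three questions remain. Our bounds differ by a factor $\ln^2(1/\beta)$. The games in the lower bounds depend on $\beta$, and we do not know how fast the memory can grow for one fixed game as $\beta\to0$. Finally, Theorem~\ref{thm:up} does not cover unbounded groups or rules that depend on the population profile, both of which \cite{TLEA} allows.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:conv}}

We first record the tree representation of (\ref{ode}), which all the proofs use. Fix $s\le t$. Start one line at time $t$ and go backward in time. Every line has meetings at rate one, and each meeting creates $d$ new lines, the partners. Give the lines present at time $s$ independent values with law $m(s)$, and play the meetings forward under $\sigma$. Conditioning on the last meeting of the first line shows that its law $\mu(t)$ at time $t$ satisfies
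\[
\mu(t)=e^{-(t-s)}m(s)+\int_s^te^{-(t-r)}Q_\sigma(\mu(r))\,dr .
\]
This is the integral form of (\ref{ode}), and $Q_\sigma$ is polynomial. Hence $\mu(t)=m(t)$. With $s=0$ and the first line using $\tau$ from state $x$, the tree generates the play of player 1. Partners who are not included in a group can be deleted from it.

Now fix a horizon $\theta$, and explore the $N$-player system backward from player 1 at time $\theta$ in the same way. Suppose that $n$ players have been found. The next slot has a group of size $\kappa$ containing exactly one of them with probability $n\kappa J_\kappa/N+O(n^2/N^2)$. It has a group containing two or more with probability $O(n^2/N^2)$. New players are uniform among those not yet found.

The limiting tree is almost surely finite. We can thus couple the two explorations so that, with probability $1-o(1)$, they have the same shape, group positions and initial states, and their meeting times differ by at most $1/N$. This coupling does not involve the strategies. Strategies do not read the time, so on this event the two plays can be given the same gains.

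The number of meetings of player 1 before $\theta$ has bounded second moment, so the exceptional event contributes $o(1)$. Meetings after $\theta$ contribute at most $2e^{-\beta\theta}$ to either payoff when $N$ is large. Let $N\to\infty$, and then $\theta\to\infty$. \qed

\subsection*{A key hidden in the time}

Theorems~\ref{thm:low} and~\ref{thm:small} share the following construction. Put $\eta=\epsilon/10$ and $H=\lfloor\eta/\beta\rfloor$. Throughout, $\beta$ is small in terms of $\epsilon$, and implicit constants depend only on $\epsilon$.

A fraction $\eta$ of the players are \emph{referees}. They gain nothing and their actions have no effect. The others are \emph{contestants} and start in state $x_*$. Contestants have two absorbing states, \textsc{win} and \textsc{lose}. They gain $1$ per meeting in \textsc{win} and nothing elsewhere.

\medskip\noindent{\bf The clock.}
Each referee holds a number in $\{0,\dots,3H\}$. When two referees meet, both keep the larger number. For $0\le j<3H$, let $F_j(t)$ be the fraction of referees whose number is at most $j$, and choose $F_j(0)=1/(1+e^{-\eta j})$. Then $\dot F_j=-\eta F_j(1-F_j)$, so
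\[
F_j(t)=\frac1{1+e^{-\eta(j-t)}}.
\]
A referee met at time $t$ therefore holds $\lceil t+\xi/\eta\rceil$, truncated to $[0,3H]$, where $\xi$ has the logistic law $\P(\xi\le y)=1/(1+e^{-y})$.

\medskip\noindent{\bf The key.}
Let $n,\ell,M$ be positive integers with
\begin{equation}\label{par}
n\le2\sqrt H,\qquad \ell M\le\sqrt H,\qquad \ell\ge3+6\eta^{-1}\ln(10n/\eta).
\end{equation}
A contestant's state counts her first $H$ meetings. After that it changes only when she meets a referee. Call the next $n+1$ such meetings \emph{sessions} $0,\dots,n$. Let $t_i$ be the time of session $i$ and $C_i$ the number held by its referee.

Her state contains a register $D\in\mathbb Z/\ell M\mathbb Z$. Session $0$ sets $D$ to the residue of $C_0$ modulo $\ell$, taken in $\{0,\dots,\ell-1\}$. Session $i\ge1$ adds to $D$ the integer in $(-\ell/2,\ell/2]$ that makes $D\equiv C_i\pmod\ell$. The \emph{key} of session $i$ is $(C_i-D)/\ell$ modulo $M$, computed with the new $D$. The transition rule can use the key, but the key is not stored in her state.

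Session $n$ decides whether she wins. Her payoff is $\E[1_{\rm win}e^{-\beta t_n}]$, and $\beta\E t_n=\beta(H+(n+1)/\eta)\le2\eta$. Thus
\begin{equation}\label{pay}
\P(\text{win})-2\eta\le R\le\P(\text{win}).
\end{equation}

Let $C_i^\circ=\lceil t_i+\xi_i/\eta\rceil$ be the untruncated numbers, with independent logistic $\xi_i$. Define
\[
w=\lfloor C_0^\circ/\ell\rfloor\bmod M,\qquad D_i^\circ=C_i^\circ-\ell w\bmod\ell M .
\]
Let the \emph{view} $\calV$ consist of $D_0^\circ,\dots,D_n^\circ$ and the sequence of the types of her partners.

\begin{lem}\label{lem:key}
(a) With probability at least $1-\eta$, for all $i\le n$ the register after session $i$ is $D_i^\circ$ and the key is $w$.

(b) The law of $(w,\calV)$ is at most $2\P_0$, where $\P_0$ is a probability under which $w$ is uniform and independent of $\calV$.
\end{lem}

\begin{proof}
(a) Put $y=\ln(10n/\eta)$. The variables $\eta(t_i-t_{i-1})$ are standard exponentials, and $\P(|\xi_i|>y)\le2e^{-y}$. So all of them, and all the $|\xi_i|$, are at most $y$, except with probability $(3n+2)e^{-y}\le\eta/2$. By Chebyshev's inequality, $H/2\le t_0\le t_n\le2H$ except with probability $o(1)$. On these events $|C_i^\circ-t_i|\le\ell\le\sqrt H$, so $C_i=C_i^\circ$. Also $|C_i-C_{i-1}|\le1+3y/\eta<\ell/2$. Session $i$ therefore adds exactly $C_i-C_{i-1}$ to the register, and the claim follows by induction.

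(b) The pair $(w,\calV)$ is a function of $T_H\bmod\ell M$ and of variables independent of $T_H$, namely the types, the $t_i-T_H$ and the $\xi_i$. The Gamma density $\varphi$ of $T_H$ is unimodal, and $\max\varphi\le H^{-1/2}$ by Stirling's formula. Comparing the sum with an integral gives
\[
\sum_{i\in\mathbb Z}\varphi(t+i\ell M)\le\frac1{\ell M}+\max\varphi\le\frac2{\ell M}.
\]
Let $\P_0$ be the law obtained when $T_H\bmod\ell M$ is replaced by a uniform variable. Adding $\ell$ to this variable preserves its law, adds one to $w$, and leaves $\calV$ unchanged. Hence $w$ is uniform given $\calV$.
\end{proof}

The \emph{ideal play} is the one that uses the registers $D_i^\circ$ and the key $w$ in every session. In both games below it is a function of $(w,\calV)$ and of independent coins, used by the strategy and by the transition rule. We include these coins in $\P_0$. Any event of the ideal play then has probability at most twice its $\P_0$-probability.

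\subsection*{Proof of Theorem \ref{thm:low}}

\noindent{\bf The game.}
Take $n=1$, $\ell=\lceil3+6\eta^{-1}\ln(10/\eta)\rceil$, $M=\lfloor\sqrt H/\ell\rfloor$ and $q=\lceil1/\eta\rceil$. Actions are called \emph{labels}. Let
\[
|\calA|=\lfloor e^{M/(7q^2)}\rfloor,\qquad K=\lfloor\eta|\calA|\rfloor .
\]
There are maps $f_w:\calA\to\{1,\dots,q\}$, for $w\in\mathbb Z/M\mathbb Z$, such that
\begin{equation}\label{hash}
\#\{w:f_w(a)=f_w(a')=s\}\le2M/q^2\quad\text{for all $a\ne a'$ and all $s$.}
\end{equation}
Indeed, if all values are chosen independently and uniformly, each count is binomial with mean $M/q^2$. By Chernoff's bound, (\ref{hash}) fails with probability at most $q|\calA|^2e^{-M/(3q^2)}\le qe^{-M/(21q^2)}<1$.

The remaining rules are as follows.
\begin{enumerate}
\item The action $a$ of a contestant at her first meeting is her label. It stays in her state until session $0$.
\item Each referee also holds a list of labels, initially empty. On meeting a contestant in state $x_*$, the referee appends that contestant's action. On meeting a referee, she appends that referee's list. She keeps only the first $K$ entries.
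\item In session $0$ the contestant loses if $a$ is in the referee's list. Otherwise her state becomes $(D,s)$, with tag $s=f_w(a)$, where $w$ is the key of the session. The label is erased.
\item In session $1$ she plays a label $a'$. She wins if $f_w(a')=s$ for the key $w$ of that session, and loses otherwise.
\end{enumerate}
In the ideal play we omit the test against the list.

Fix an automaton $\sigma$ of size $k$. Let $p$ be the law of a contestant's label under $\sigma$. Let $\Lambda$ be the list that player 1 meets in session $0$. In the limit game $\Lambda$ is independent of her label, and its law does not depend on her strategy.

\medskip\noindent{\bf The deviation.}
Since $\sum_a\P(a\in\Lambda)\le K$, some label $a_*$ has $\P(a_*\in\Lambda)\le\eta$. Let $v$ play $a_*$ in every state. By Lemma~\ref{lem:key}(a) it wins with probability at least $1-2\eta$. By (\ref{pay}), $R(v,\sigma;x_*)\ge1-4\eta$.

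\medskip\noindent{\bf Common labels are in the list.}
Consider the backward tree of a referee met at a time $t\ge H/2$. Its shape and the types of its leaves determine the length of her list and the origin of each entry. Different entries are first actions of different contestants. Given the shape and the types, they are therefore independent with law $p$.

Follow only meetings between referees back to time $1$. The number of lines reached is geometric with mean $e^{\eta(t-1)}$. Each of them has met a contestant in state $x_*$ during $[0,1]$, independently, with probability $1-\exp(-(1-\eta)(1-e^{-1}))\ge\frac14$. If $K$ of them have, the list has length $K$. Distinguishing whether there are more than $8K$ lines, we see that the list is shorter with probability at most
\[
8Ke^{-\eta(t-1)}+e^{-K/4}=o(1),
\]
because $K\to\infty$ and $\ln K\le\sqrt H$. As $\P(t_0<H/2)=o(1)$, the list $\Lambda$ has length $K$ with probability at least $1-\eta$.

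Call a label $b$ \emph{rare} if $p(b)\le\theta:=K^{-1}\ln(1/\eta)$. A label that is not rare is missing from a list of length $K$ with probability at most $e^{-\theta K}=\eta$. So, when player 1 uses $\sigma$,
\begin{equation}\label{heavy}
\P(a\text{ is not rare and }a\notin\Lambda)\le2\eta .
\end{equation}

\noindent{\bf Rare labels are forgotten.}
Consider the ideal play under $\P_0$. Just before session $1$, the state and memory of player 1 range over at most $q\ell k$ pairs $e$, and $a'$ is drawn from $u(\cdot|e)$ with a fresh coin. Hence
\begin{equation}\label{light}
\P_0(a\text{ is rare and }a'=a)\le\sum_{b\text{ rare}}\sum_ep(b)\,u(b|e)\le\theta q\ell k .
\end{equation}
This is at most $\eta$ when $k\le\eta K/(q\ell\ln(1/\eta))$. The logarithm of this threshold is $M/(7q^2)-O(1)\ge c\beta^{-1/2}$.

\medskip\noindent{\bf Other labels are rejected.}
Still under $\P_0$, fix the view and all the coins. Then $w$ is uniform, $a$ is fixed, and $a'=\psi(s)$ is a function of the tag alone. By (\ref{hash}), the probability that $a'\ne a$ and $f_w(a')=f_w(a)$ is
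\begin{equation}\label{forge}
\sum_{s:\,\psi(s)\ne a}\frac{\#\{w:f_w(a)=f_w(\psi(s))=s\}}M\le\frac2q\le2\eta .
\end{equation}

Suppose that player 1 wins in the real play. Then either the event in (\ref{heavy}) occurs, or the event of Lemma~\ref{lem:key}(a) fails, or she wins the ideal play with a rare label. By (\ref{pay}), (\ref{light}), (\ref{forge}) and Lemma~\ref{lem:key},
\[
R(\sigma,\sigma;x_*)\le2\eta+\eta+2(\eta+2\eta)\le\epsilon .
\]
This proves the theorem. \qed

\subsection*{Proof of Theorem \ref{thm:small}}

\noindent{\bf The game.}
Take
\[
\ell=\lceil3+6\eta^{-1}\ln(10H/\eta)\rceil,\quad M=\lfloor\sqrt H/\ell\rfloor,\quad L=\lceil\log_2(M/\eta)\rceil,
\]
and $n=ML+1$. Since $L\le\ell$, conditions (\ref{par}) hold. Referees hold only their number, and $\calA=\mathbb Z/M\mathbb Z$.

Divide sessions $1,\dots,ML$ into $L$ rounds, and index the sessions of each round by the positions $i\in\mathbb Z/M\mathbb Z$. The session in position $i$ writes one bit into the contestant's state, replacing the previous one. The bit is $1$ if the key equals $i$, and a fair coin otherwise. In session $n$ she wins if her action equals the key, and loses otherwise.

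During the sessions her state consists of the session number, the register and the bit. This gives at most $2n\ell M\le4H$ states. The whole game thus has $O(H)=O(1/\beta)$ states and actions.

\medskip\noindent{\bf Part (a).}
Let $\tau$ remember the set of positions at which no $0$ has appeared, and finally play an element of this set if there is one. In the ideal play the set is $\{w\}$, except with probability at most $M2^{-L}\le\eta$. Lemma~\ref{lem:key}(a) and (\ref{pay}) give $R(\tau,\sigma;x_*)\ge1-4\eta$ for every $\sigma$.

\medskip\noindent{\bf Part (b).}
Consider the ideal play of an automaton of size $k$ under $\P_0$, and fix the view. Let $X^j\in\{0,1\}^M$ be the bits of round $j$. Let $U_j$ be the memory and the stored bit at the end of that round, so that $U_j$ takes at most $2k$ values. Let $U_0$ be the memory after session $0$.

The law of $U_0$ does not depend on $w$. Neither do the kernels that produce $U_j$ from $(U_{j-1},X^j)$ and the final action from $U_L$. Write $\mathbb Q_i$ for the law of $(U_0,\dots,U_L)$ and the final action given $w=i$. Write $\mathbb Q$ for their law when all bits are fair.

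Fix $j$ and a value $z$ of $U_{j-1}$, and let $X^j$ be uniform. Let $\mu^{j,z}$ be the resulting law of $U_j$, and $\mu^{j,z}_i$ its law given $X_i^j=1$. These are the transition laws under $\mathbb Q$ and $\mathbb Q_i$. By Pinsker's inequality,
\[
\|\mu_i^{j,z}-\mu^{j,z}\|_{TV}^2\le\tfrac12\,{\rm KL}(\mu_i^{j,z}\,\|\,\mu^{j,z})\le I(U_j;X_i^j).
\]
The bits are independent, so $\sum_iI(U_j;X_i^j)\le I(U_j;X^j)\le\ln(2k)$. By the Cauchy--Schwarz inequality,
\[
\frac1M\sum_i\|\mu_i^{j,z}-\mu^{j,z}\|_{TV}\le\sqrt{\ln(2k)/M}\qquad\text{for all }j,z.
\]
Coupling the two chains one round at a time gives
\[
\|\mathbb Q_i-\mathbb Q\|_{TV}\le\sum_{j=1}^L\E_{\mathbb Q}\big\|\mu_i^{j,U_{j-1}}-\mu^{j,U_{j-1}}\big\|_{TV}.
\]
The probability of winning is therefore
\[
\frac1M\sum_i\mathbb Q_i(\text{final action}=i)\le\frac1M+L\sqrt{\frac{\ln(2k)}M}.
\]
This is at most $2\eta$ when $\ln(2k)\le\eta^2M/L^2$, and $M/L^2$ has order $\beta^{-1/2}/\ln^3(1/\beta)$. Lemma~\ref{lem:key} and (\ref{pay}) then give $R(\sigma,\sigma;x_*)\le\eta+4\eta\le\epsilon$. \qed

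\subsection*{Proof of Theorem \ref{thm:up}}

The notation of the lower bounds is no longer in use. We replace time by a discrete hidden variable, show that it has few likely values, and find a fixed point among automata that track it.

\medskip\noindent{\bf Step 1: an exact discrete description of time.}
Divide time into blocks $[j/d,(j+1)/d)$. For $t$ in block $j$ put $y(t)=1-e^{j-td}$, so that $0\le y(t)<Y:=1-e^{-1}$.

Trace the $d$ partners of a meeting at time $t$ back to the start of its block $j$. The number of lines is $rd$, where $r$ evolves as a Yule process of rate $d$ started from one. Its final value, which we call the \emph{mark} of the meeting, equals $r$ with probability $(1-y(t))y(t)^{r-1}$. At each branching the line that branches is uniform, independently of the branching times. Given the mark, the law of $\omega$ is therefore some $\nu_{j,r}$ that does not depend on the position of $t$ in the block. For a fixed memory set, $\nu_{j,r}$ is polynomial in $\sigma$ and $m(j/d)$, hence continuous in $\sigma$.

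Let $j_n$ and $r_n$ be the block and the mark of the $n$th meeting of player 1. Let $S_n$ be the sum of the marks of those meetings $i\le n$ that lie in block $j_n$. Put $h_n=(j_n,S_n)$ and $h_0=(0,0)$. The pair $(h_{n-1},h_n)$ determines $(j_n,r_n)$, and we write $\nu_{h_{n-1},h_n}$ for $\nu_{j_n,r_n}$.

We claim that the law of $T_n$ given $h_1,\dots,h_n$ depends only on $h_n$. With $y_i=y(t_i)$, the joint density of the first $n$ times and marks is
\[
e^{-t_n}\prod_{i\le n}(1-y_i)\,y_i^{r_i-1},\qquad t_1<\dots<t_n .
\]
Fix the blocks and the marks. Within a block, $y'(t)=d\,(1-y(t))$. Integrating out the meetings of earlier blocks gives a constant. Integrate out the earlier meetings of block $j_n$ one after another, in the variables $y_i$. The exponents add up, and the result is a constant times $y_n^{S_n-r_n}$. So the conditional density of $T_n$ on block $j_n$ is proportional to $e^{-t}(1-y(t))y(t)^{S_n-1}$. This proves the claim.

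Future times and marks depend on the past only through $T_n$. It follows that $(h_n)$ is a homogeneous Markov chain, whose transition matrix $\Pi$ does not depend on the strategies. It also follows that $\E[e^{-\beta T_n}|h_1,\dots,h_n]=\delta(h_n)$ for some function $\delta$. Given $h_1,\dots,h_n$, the play in the first $n$ meetings is independent of $T_n$. Therefore
\begin{equation}\label{hid}
R(\tau,\sigma;x)=\beta\sum_{n\ge1}\E\big[\delta(h_n)\,g(x_{n-1},a_n,\omega_n)\big],
\end{equation}
where, given the chain, the $\omega_n$ are independent with laws $\nu_{h_{n-1},h_n}$. From any hidden state $h$, the expected sum of all later terms in (\ref{hid}) is at most $\delta(h)\le1$.

\medskip\noindent{\bf Step 2: few hidden states matter.}
Put $\gamma=\epsilon/5$ and
\[
H=\lceil4\beta^{-1}\ln(4/\gamma)\rceil,\quad B=2\sqrt{H\ln(4/\gamma)}\le H,\quad L=\lceil3\ln(48dH/\gamma)\rceil .
\]
For $|\lambda|\le\frac12$ we have $\E e^{\lambda(T_1-1)}\le e^{\lambda^2}$. Doob's inequality with $\lambda=\pm B/(2H)$ gives
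\[
\P\big(\max_{n\le H}|T_n-n|>B\big)\le2e^{-B^2/(4H)}=\gamma/2 .
\]
The sum $S$ of all marks in one block is compound Poisson, with
\[
\E z^S=\exp\Big(\frac1d\int_0^Y\Big[\frac z{1-yz}-\frac1{1-y}\Big]dy\Big)=\Big(\frac{1-Y}{1-Yz}\Big)^{1/d}.
\]
At $z=3/2$ this is at most $8$. At most $3dH$ blocks meet $[0,2H]$. The probability that one of them has $S>L$ is at most $24dH(2/3)^L\le\gamma/2$.

Let $W_0=\{h_0\}$. For $1\le n\le H$, let $W_n$ be the set of $(j,S)$ such that block $j$ meets $[n-B,n+B]$ and $1\le S\le L$. Then
\[
|W_n|\le\Delta:=(2dB+2)L,
\]
and with probability at least $1-\gamma$ we have $h_n\in W_n$ for all $n\le H$.

Let $\tilde R$ be the payoff (\ref{hid}) in which meeting $n$ is counted only if $n\le H$ and $h_i\in W_i$ for all $i\le n$. Meetings after the $H$th are worth at most $(1+\beta)^{-H}\le\gamma$. Given a first exit from the sets $W_n$, that meeting and all later ones are worth at most $\beta+1\le2$. So, for all strategies,
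\begin{equation}\label{trunc}
\tilde R\le R\le\tilde R+3\gamma .
\end{equation}

\noindent{\bf Step 3: dynamic programming.}
For $n<H$, $h\in W_n$ and $h'\in W_{n+1}$, define
\begin{align*}
\Phi_n^{x,a,x'}(h,h')&=\Pi(h,h')\sum_\omega\nu_{h,h'}(\omega)P(x'|x,a,\omega),\\
c_n^{x,a}(h)&=\beta\sum_{h'\in W_{n+1}}\Pi(h,h')\,\delta(h')\sum_\omega\nu_{h,h'}(\omega)g(x,a,\omega).
\end{align*}
Let $V_H=0$. For a nonnegative row vector $b$ indexed by $W_n$, let
\begin{equation}\label{bell}
V_n(x,b)=\max_a\Big\{b\cdot c_n^{x,a}+\sum_{x'}V_{n+1}\big(x',b\,\Phi_n^{x,a,x'}\big)\Big\}.
\end{equation}
A continuation strategy from state $x$ after meeting $n$ has a vector $\alpha\in[0,1]^{W_n}$ of truncated future payoffs, with one entry for each hidden state. By backward induction, $V_n(x,b)$ is the maximum of $b\cdot\alpha$ over these strategies. Hence $V_n(x,\cdot)$ is positively homogeneous and $1$-Lipschitz for the $\ell^1$ norm $\|\cdot\|$, and
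\[
V_0(x,1)=\max_\tau\tilde R(\tau,\sigma;x).
\]
For a fixed memory set, $\Phi_n$, $c_n$ and $V_n$ are continuous in $\sigma$.

\medskip\noindent{\bf Step 4: the fixed point.}
Put $\rho=\gamma/H$. By the usual volume bound, the probability vectors on $W_n$ contain a $\rho$-net $\mathcal B_n$ for $\|\cdot\|$ with at most $(3/\rho)^\Delta$ points. Take the memory set
\[
\calZ=\{(n,b):0\le n\le H,\ b\in\mathcal B_n\},
\]
which does not depend on $\sigma$. The automata on $\calZ$ form a finite product of simplices. For such an automaton $\sigma$, let $\Gamma(\sigma)$ be the set of automata on $\calZ$ that start with memory $(0,1)$ and obey two rules in every state $x$ and memory $(n,b)$ with $n<H$:
\begin{itemize}
\item they use only actions that attain the maximum in (\ref{bell});
\item after action $a$ and new state $x'$, they move only to memories $(n+1,b')$ with $\big\|p-\|p\|b'\big\|\le\rho\|p\|$, where $p=b\,\Phi_n^{x,a,x'}$.
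\end{itemize}
Each rule restricts the support of a probability vector to a nonempty set. So $\Gamma(\sigma)$ is nonempty and convex. Each action or move is allowed on a closed set of $\sigma$, so $\Gamma$ has a closed graph. Kakutani's theorem gives $\sigma\in\Gamma(\sigma)$.

\medskip\noindent{\bf Step 5: the fixed point is an $\epsilon$-equilibrium.}
Let $\alpha_n(x,b)\in[0,1]^{W_n}$ be the payoff vector of $\sigma$ from state $x$ and memory $(n,b)$, against the population $\sigma$. We show by backward induction that
\begin{equation}\label{ind}
b\cdot\alpha_n(x,b)\ge V_n(x,b)-2\rho(H-n).
\end{equation}
Both sides vanish for $n=H$. For $n<H$, take an allowed action $a$, a state $x'$, the vector $p=b\,\Phi_n^{x,a,x'}$ and an allowed $b'$. Then
\begin{align*}
p\cdot\alpha_{n+1}(x',b')&\ge\|p\|\big(b'\cdot\alpha_{n+1}(x',b')-\rho\big)\\
&\ge\|p\|\big(V_{n+1}(x',b')-2\rho(H-n-1)-\rho\big)\\
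&\ge V_{n+1}(x',p)-2\rho(H-n)\|p\| .
\end{align*}
Average over $b'$ and sum over $x'$, using $\sum_{x'}\|b\,\Phi_n^{x,a,x'}\|\le1$. Add $b\cdot c_n^{x,a}$ and average over $a$. Every allowed $a$ attains the maximum in (\ref{bell}), so (\ref{ind}) follows.

By (\ref{trunc}) and (\ref{ind}), for every $\tau$ and $x$,
\[
R(\sigma,\sigma;x)\ge\tilde R(\sigma,\sigma;x)\ge V_0(x,1)-2\gamma\ge R(\tau,\sigma;x)-5\gamma .
\]
Finally, $\ln|\calZ|\le\ln(H+1)+\Delta\ln(3H/\gamma)$. Here $B=O(\beta^{-1/2}\ln(1/\epsilon))$, and both $L$ and $\ln(3H/\gamma)$ are $O(\ln(d/(\beta\epsilon)))$, with absolute constants. This gives the stated size. \qed

\end{document}
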